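# Approximation Capability of Radial Basis Function Neural Networks with Centers in a Prescribed Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen showed that radial basis function (RBF) networks are universal exactly when the activation function is not an even polynomial. Their theorem and its later refinements allow every point of $\mathbf R^n$ as a center. We determine the continuous activation functions that remain universal when the centers are restricted. No growth condition is assumed.

1. Centers in an arbitrarily small ball suffice on all compact sets if and only if the activation is not of the form $P(t^2)+t^sQ(t^2)$ or $P(t^2)+Q(t^2)\,t^2\log t$, with polynomials $P,Q$.
2. Centers in $\mathbf Z^n$, or in a suitable arbitrarily sparse sequence, suffice if and only if the activation is not a polyharmonic member of this family.
3. In an infinite-dimensional Hilbert space, centers in any ball suffice if and only if the activation is not an even polynomial.

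The problem is thereby solved for every open set of centers. An application to nonlinear operators is included.

**Key words and phrases:** Approximation theory, radial basis networks, restricted centers, Mellin transform, unique continuation, functionals, operators.

## 1 Introduction

An RBF network with activation function $g$ computes a sum

$$\sum_{i=1}^N c_i\,g(\lambda_i|x-y_i|),\qquad c_i\in\mathbf R,\ \lambda_i>0, \tag{1}$$

whose centers are the points $y_i$. Park and Sandberg [1] proved density theorems for such sums under integrability assumptions. Chen and Chen [2] then found an exact criterion.

**Theorem A.** *Let $g$ be continuous and a tempered distribution. The sums (1), with arbitrary $y_i\in\mathbf R^n$, are dense in $C(K)$ for every compact $K\subset\mathbf R^n$ if and only if $g$ is not an even polynomial.*

Pinkus [3] removed the growth assumption, and Liao, Fang and Nuttle [4] admitted locally bounded activations that are continuous almost everywhere. These results use the translation invariance of the space of networks, which is lost when the centers are restricted.

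Restricted centers have been studied in other settings. Lin and Pinkus [5] and Agranovsky and Quinto [6] fix a set of centers but allow *all* continuous radial profiles at once. Hangelbroek and Levesley [7] treat polyharmonic splines whose centers fill the ball on which one approximates. Ismayilova and Ismayilov [8] consider finitely many centers, with shifts in place of the scales $\lambda_i$. In their setting density forces $K$ to have empty interior when $n\ge2$. For special kernels it is classical that a small ball of centers can suffice. This follows from analyticity for the Gaussian, and from M. Riesz's uniqueness theorem [9] for fractional powers centered outside $K$. We know of no earlier criterion of this kind for a general activation function.

We therefore consider three questions. (1) Which $g$ are universal with centers in a small ball, or in any given open set? (2) Which $g$ are universal with centers in a lattice? (3) Can the centers also be restricted when functionals and operators are approximated? We answer the first two by necessary and sufficient conditions, and the third affirmatively.

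The proof draws on two known techniques. One is the Carleman transform from the theory of mean periodic functions [10], which we use on the group of dilations. The other is the heat semigroup and moment method for unique continuation of fractional Laplacians [11], [12]. The new step is to connect them. If density fails, the Mellin transform of $g$ is meromorphic, and its poles produce powers of the Laplacian of a single function that vanish on a common ball. Unique continuation then restricts the poles enough to identify $g$.

Section 2 fixes notation. Section 3 contains the characterizations in $\mathbf R^n$, Section 4 treats functionals and operators, and Section 5 concludes. One auxiliary construction is placed in the Appendix.

## 2 Notations and Definitions

The following notation is used.

- $g$: a continuous real function on $[0,\infty)$.
- $|x|$: the Euclidean or Hilbert norm. Balls are open and nonempty.
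- $\mathcal N(g,A)$: the space of sums (1) with all $y_i\in A$.
- $\mu$: a finite signed Borel measure with compact support. A real function $f\in C_c^\infty(\mathbf R^n)$ is identified with the measure $f\,dx$.
- $\mu_y$: the image of $\mu$ under $x\mapsto|x-y|$.
- $F_\mu(y,z)=\int|x-y|^z\,d\mu(x)$. This is entire in $z$ if $y\notin\operatorname{supp}\mu$. For $\mu=f\in C_c^\infty$ it is smooth in $y$ and holomorphic in $\operatorname{Re}z>-n$.
- $M(z)=\int_0^1g(t)t^{-z-1}dt$, which is holomorphic in $\operatorname{Re}z<0$.

**Definition 1.** The function $g$ is *universal with centers in $A$* if $\mathcal N(g,A)$ is dense in $C(K)$ for every compact set $K$.

**Definition 2.** Put $\phi_s(t)=t^s$ for $0<s<2$, and $\phi_2(t)=t^2\log t$. The *spline class* $\mathcal S$ consists of the functions

$$g(t)=P(t^2)+Q(t^2)\phi_s(t),\qquad 0<s\le2, \tag{2}$$

where $P,Q$ are real polynomials. The *polyharmonic class* $\mathcal P_n$ consists of the functions (2) with $s+n$ an even integer. Thus $s=1$ for odd $n$ and $s=2$ for even $n$. The class $\mathcal E$ consists of the even polynomials, so that

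$$\mathcal E\subset\mathcal P_n\subset\mathcal S .$$

**Definition 3.** A set $A\subset\mathbf R^n$ is *determining at* $p\in\mathbf R^n$ if, for every ball $B$ centered at $p$, no nonzero real analytic function on $B$ vanishes on $A\cap B$. It is *determining at $\infty$* if $\{a/|a|^2:a\in A,\ a\ne0\}$ is determining at $0$.

An open set is determining at each of its points, and also at $\infty$ if it is unbounded.

A sequence $a_j\to p$, $a_j\ne p$, is determining at $p$ if the directions $(a_j-p)/|a_j-p|$ accumulate at every point of a nonempty open part of the unit sphere. Indeed, if a nonzero analytic function vanished on the sequence, the lowest nonzero homogeneous term of its Taylor series would vanish on that open part. The same holds at $\infty$, with the directions $a_j/|a_j|$. In particular $\mathbf Z^n$ is determining at $\infty$, and so are suitable sequences that grow as fast as we please.

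## 3 Characteristics of Activation Functions for a Prescribed Set of Centers

Our main result is the following.

**Theorem 1.** *Let $n\ge1$, $A\subset\mathbf R^n$ and $g\in C[0,\infty)$.*

*(a) Suppose that $A$ is bounded and $\overline A$ has an interior point. Then $g$ is universal with centers in $A$ if and only if $g\notin\mathcal S$.*

*(b) Suppose that $A$ is determining at $\infty$ and is not dense. Then $g$ is universal with centers in $A$ if and only if $g\notin\mathcal P_n$.*

*(c) Suppose that $A$ is dense. Then $g$ is universal with centers in $A$ if and only if $g\notin\mathcal E$.*

Every nonempty open set falls under exactly one of these cases. Part (c) is the known theorem of [2], [3], which the proof recovers. Parts (a) and (b) are the new assertions.

On a fixed compact set, even a convergent sequence of centers can be enough.

**Theorem 2.** *Let $K\subset\mathbf R^n$ be compact, and let $A$ be determining at some point $p\notin K$, where $p=\infty$ is allowed.*

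*(a) If $g\notin\mathcal P_n$, then $\mathcal N(g,A)$ is dense in $C(K)$. The converse holds whenever $K$ has an interior point outside $\overline A$.*

*(b) If $\mathbf R^n\setminus K$ is connected and dense, then $\mathcal N(g,A)$ is dense in $C(K)$ for every $g\notin\mathcal E$.*

**Example 1.** Every bounded nonconstant $g$ is universal with centers in any ball. So are $t\log t$, $t^2\log^2t$ and $t+\sqrt t$. The functions $t$, $\sqrt t$ and $t^2\log t$ are not.

**Example 2.** With centers in $\mathbf Z^n$, the cubic $t^3$ is universal exactly when $n$ is even. The thin-plate spline $t^2\log t$ is universal exactly when $n$ is odd.

The proofs rest on five lemmas. The first is standard.

**Lemma 1.** *Let $\mu$ be a compactly supported measure on a real Hilbert space of any dimension. If $\mu_y=0$ for all $y$ in a ball, then $\mu=0$.*

**Proof.** For $y$ in the ball,

$$\int e^{2\langle x,y\rangle}e^{-|x|^2}d\mu(x)=e^{|y|^2}\int e^{-r^2}d\mu_y(r)=0 .$$

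The left side is analytic along every line, so it vanishes for all $y$. The functions $e^{2\langle x,y\rangle}$ span a dense subspace of $C(\operatorname{supp}\mu)$ by the Stone–Weierstrass theorem. $\square$

The next lemma uses the Paley–Wiener theorem and two other classical results.

- *Krein's theorem* [13, Lecture 16]: an entire function that is a quotient of bounded holomorphic functions in each of two complementary half-planes has exponential type.
- *Titchmarsh's theorem* [14, §4.3]: if two distributions on $\mathbf R$ have supports bounded below and their convolution is zero, then one of them is zero.

**Lemma 2.** *Let $\nu\ne0$ be a measure on $(0,R]$ such that $\int r^{-1/2}d|\nu|<\infty$ and*

$$\int g(\lambda r)\,d\nu(r)=0\qquad(\lambda>0). \tag{3}$$

*Then $M$ extends meromorphically to $\mathbf C$. If $a$ is a pole of $M$ of order $m(a)$, then $\operatorname{Re}a\ge0$, and $\tilde\nu(z)=\int r^zd\nu(r)$ vanishes at $a$ to order at least $m(a)$. If there are only finitely many poles, then*

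$$g(t)=\sum_{a}t^a\,p_a(\log t)\qquad(t>0), \tag{4}$$

*where $a$ runs over the poles and $p_a$ is a polynomial of degree $m(a)-1$.*

**Proof.** Rescaling $\nu$ multiplies $\tilde\nu$ by an exponential, so we may take $R=1$.

Consider any continuous complex function $h$ on $(0,\infty)$ that satisfies (3) and is $O(t^{-\delta})$ as $t\to0$ for every $\delta>0$. Put

$$M_h(z)=\int_0^1h(t)t^{-z-1}dt,\qquad H(\lambda)=\int_{r\le1/\lambda}h(\lambda r)\,d\nu(r).$$

By (3), $H(\lambda)=0$ for $\lambda\le1$. Since $|h(t)|\le Ct^{-1/2}$ on $(0,1]$, we also have $|H(\lambda)|\le C'\lambda^{-1/2}$. Hence

$$\tilde H(z)=\int_0^\infty H(\lambda)\lambda^{-z-1}d\lambda$$

is holomorphic in $\operatorname{Re}z>-\frac12$ and bounded in $\operatorname{Re}z\ge-\frac14$. The same is true of $\tilde\nu$, and $\tilde\nu\not\equiv0$ by the Weierstrass theorem. For $-\frac12<\operatorname{Re}z<0$, Fubini's theorem gives

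$$\tilde H(z)=\tilde\nu(z)M_h(z). \tag{5}$$

Thus $\tilde H/\tilde\nu$ continues $M_h$ meromorphically to the plane. Taking $h=g$ proves the assertions about continuation and poles.

Suppose now that $M$ has finitely many poles. For $\operatorname{Re}z<0\le\operatorname{Re}a$,

$$\int_0^1t^a(\log t)^j\,t^{-z-1}dt=-\frac{j!}{(z-a)^{j+1}} .$$

So there is a function $q$ of the form on the right of (4) such that $M_q$ is the sum of the principal parts of $M$. For $j<m(a)$,

$$\int(\lambda r)^a(\log\lambda r)^j\,d\nu(r)=\partial_z^j\big(\lambda^z\tilde\nu(z)\big)\Big|_{z=a}=0 .$$

The preceding argument therefore applies to $h=g-q$, and $M_h$ is entire.

The function $M_h$ is bounded in $\operatorname{Re}z\le-\frac14$. By (5), it is a quotient of bounded holomorphic functions in $\operatorname{Re}z>-\frac14$. It has exponential type by Krein's theorem. Moreover,

$$M_h(-\tfrac14+i\xi)=\int_{-\infty}^0h(e^u)e^{u/4}e^{-i\xi u}du$$

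is the Fourier transform of a function in $L^1\cap L^2$. By the Paley–Wiener theorem that function has compact support. Hence $h$ vanishes near $0$.

Finally, (3) says that the convolution of $h(e^u)$ with the image of $\nu$ under $r\mapsto-\log r$ is zero. Both supports are bounded below, so $h=0$ by Titchmarsh's theorem. $\square$

For $f\in C_c^\infty(\mathbf R^n)$ and $\operatorname{Re}w>-n/2$, write

$$W_f(y,w)=(-\Delta)^wf(y)=(2\pi)^{-n}\int|\xi|^{2w}\hat f(\xi)e^{iy\cdot\xi}d\xi .$$

This is smooth in $y$ and holomorphic in $w$, and

$$W_f(y,w+1)=-\Delta_yW_f(y,w). \tag{6}$$

For every integer $k\ge0$ and $-n<\operatorname{Re}z<2k$, we have

$$(-\Delta_y)^kF_f(y,z)=\gamma(z)\,W_f\Big(y,k-\frac{z+n}2\Big),\qquad
\gamma(z)=2^{z+n}\pi^{n/2}\frac{\Gamma(\frac{z+n}2)}{\Gamma(-\frac z2)}. \tag{7}$$

For $-n<\operatorname{Re}z<0$ this is the usual formula for the Fourier transform of $|x|^z$. The remaining values follow by analytic continuation. In $\operatorname{Re}z>-n$, the function $\gamma$ is holomorphic, and its only zeros are simple zeros at $0,2,4,\dots$.

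The next lemma is a version, for complex powers, of unique continuation for fractional Laplacians [9], [15] and for the logarithmic Laplacian [16]. Its proof follows the method of [11], [12].

**Lemma 3.** *Let $0\ne f\in C_c^\infty(\mathbf R^n)$, let $B$ be a ball, and put*

$$Z=\{w:\operatorname{Re}w\ge0,\ W_f(\cdot,w)=0\text{ on }B\}.$$

*Then any two points of $Z$ differ by an integer. Moreover, for $w\in Z$ the function $\partial_wW_f(\cdot,w)$ does not vanish identically on $B$.*

**Proof.** Let $w\in Z$ and $u=W_f(\cdot,w)$, so that $\hat u\in L^1\cap L^\infty$. Fix $y\in B$ and put $\theta(t)=(e^{t\Delta}u)(y)$. Then $\theta(t)=O(t^{-n/2})$ as $t\to\infty$. Since $u$ is bounded and vanishes near $y$, we also have $\theta(t)=O(e^{-c/t})$ as $t\to0$, for some $c>0$. Therefore

$$J(\alpha)=\int_0^\infty\theta(t)t^{-\alpha-1}dt$$

is holomorphic in $\operatorname{Re}\alpha>-n/2$. In this half-plane,

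$$J(\alpha)=\Gamma(-\alpha)\,W_f(y,w+\alpha). \tag{8}$$

This follows from Fubini's theorem when $\operatorname{Re}\alpha<0$, and by meromorphic continuation elsewhere.

Suppose that $w+b\in Z$ with $b\notin\mathbf Z$. By (6) and (8), $J(b+j)=0$ for all large integers $j$. Suppose instead that $\partial_wW_f(\cdot,w)=0$ on $B$. By (6), $W_f(y,\cdot)$ then has zeros of order at least two at $w,w+1,\dots$. The poles of $\Gamma$ are simple, so the same conclusion holds with $b=0$.

In either case, for a large integer $j_0$, the function $\theta(1/\tau)\tau^{b+j_0-1}$ on $(0,\infty)$ is bounded, decays exponentially, and has all its moments equal to zero. Its Laplace transform is holomorphic in a half-plane containing $0$ and has zero Taylor series at $0$. Hence $\theta=0$.

Since $y\in B$ was arbitrary, the real analytic function $e^{\Delta}u$ vanishes on $B$, and so everywhere. This gives $\hat u=0$ and $f=0$, a contradiction. $\square$

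Suppose that $g$ satisfies the hypothesis of Lemma 2 for some $\nu$. We say that a holomorphic function *cancels $M$* if it vanishes at every pole $a$ of $M$ to order at least $m(a)$. Put

$$m^*(a)=\begin{cases}m(a)-1,&a\in\{0,2,4,\dots\},\\ m(a),&\text{otherwise,}\end{cases}$$

and call a pole *active* if $m^*(a)\ge1$. The central step is the following.

**Lemma 4.** *Suppose that $g$ satisfies the hypothesis of Lemma 2 for some $\nu$. Let $0\ne f\in C_c^\infty(\mathbf R^n)$, and suppose that $F_f(y,\cdot)$ cancels $M$ for every $y$ in a ball $B$. Then:*

*(i) $M$ has finitely many poles and $g\in\mathcal S$;*

*(ii) if $f=0$ on $B$, then $g\in\mathcal P_n$;*

*(iii) if $F_f(y,\cdot)$ cancels $M$ for every $y\in\mathbf R^n$, then $g\in\mathcal E$.*

**Proof.** Let $a$ be an active pole and choose an integer $k$ with $2k\ge\operatorname{Re}a+n$. Vanishing at $z=a$ to a given order for all $y\in B$ is preserved by differentiation in $y$. By (7), for all $y\in B$,

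$$W_f(y,\cdot)\ \text{ vanishes at }\ k-\frac{a+n}2\ \text{ to order at least }m^*(a). \tag{9}$$

Lemma 3 shows that $m^*(a)=1$ and that all active poles are congruent modulo $2\mathbf Z$. All poles therefore lie in at most two classes modulo $2\mathbf Z$.

Suppose that one class contains infinitely many poles. They have the form $a_0+2j$, with $a_0$ fixed, $0\le\operatorname{Re}a_0<2$ and $j\ge0$. We have

$$\Delta_yF_f(y,z)=z(z+n-2)F_f(y,z-2)\qquad(\operatorname{Re}z\ge2),$$

and the factor $z(z+n-2)$ is nonzero there. Descending from poles with arbitrarily large $j$, we obtain

$$\int r^{2j}\,r^{a_0}\,df_y(r)=F_f(y,a_0+2j)=0\qquad(j\ge0,\ y\in B).$$

Polynomials in $r^2$ are dense in the continuous functions on any interval $[0,R]$, and $f_y$ has no mass at $0$. So $f_y=0$ for all $y\in B$, contrary to Lemma 1. Hence there are finitely many poles, and (4) holds.

If no pole is active, (4) gives $g\in\mathcal E$. Otherwise let $a$ be active. Since $g$ is real, $\bar a$ is also an active pole. Then $a-\bar a\in2\mathbf Z$, so $a$ is real. Thus the active poles lie in $s+2\mathbf Z$ for a single $s\in(0,2]$.

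If $s<2$, every pole is simple and (4) has the form (2). If $s=2$, every pole is a nonnegative even integer and has order at most two. Then $g(t)=P(t^2)+Q_1(t^2)\log t$, and boundedness near $0$ forces $Q_1(0)=0$. In both cases taking real parts makes the polynomials real. This proves (i).

If $f=0$ on $B$, then $0\in Z$ in Lemma 3. By (9), $(a+n)/2$ is an integer for every active pole $a$. This proves (ii).

Under the assumption of (iii), an active pole would give (9) for all $y\in\mathbf R^n$. Taking Fourier transforms would give $f=0$. So no pole is active, and $g\in\mathcal E$. $\square$

The last lemma shows that every exceptional activation does fail.

**Lemma 5.** *In each of the following cases there is a real $f\in C_c^\infty(\mathbf R^n)$, $f\ne0$, such that*

$$\int g(\lambda|x-y|)f(x)\,dx=0\qquad(\lambda>0,\ y\in U): \tag{10}$$

*(i) $g\in\mathcal S$ and $U$ is a ball;*

*(ii) $g\in\mathcal P_n$ and $U=\mathbf R^n\setminus\overline D$ for a ball $D$. Here $f$ can be supported in $D$.*

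**Proof.** Write $g$ as in (2), with $s+n$ even in case (ii). Choose $w\in[0,1)$ with $w+(s+n)/2\in\mathbf Z$. There is a real $f_0\in C_c^\infty$, $f_0\neq0$, with

$$(-\Delta)^wf_0=0\quad\text{on }U. \tag{11}$$

If $w=0$, which includes case (ii), any bump function supported off $\overline U$ will do. For $0<w<1$ and a ball $U$, the construction is in the Appendix.

Let $d$ bound the degrees of $P$ and $Q$, choose an integer $k>d+n+2$, and put $f=(-\Delta)^kf_0$. Then $f\ne0$, and (7) gives

$$F_f(y,z)=\gamma(z)\,W_{f_0}\Big(y,k-\frac{z+n}2\Big).$$

Let $y\in U$ and $0\le j\le d$. The first factor vanishes at $z=2j$. By (6) and (11), the second vanishes at $z=s+2j$. When $s=2$ both factors vanish at $z=s+2j$, so $\partial_zF_f$ vanishes there too.

Consequently $f$ annihilates $|x-y|^{2j}$, $|x-y|^{s+2j}$ and $|x-y|^{2j}\phi_s(|x-y|)$. Each $g(\lambda|x-y|)$ is a linear combination of these functions. $\square$

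By the Hahn–Banach and Riesz theorems, $\mathcal N(g,A)$ fails to be dense in $C(K)$ exactly when some measure $\mu\ne0$ on $K$ satisfies

$$\int g(\lambda r)\,d\mu_y(r)=0\qquad(\lambda>0,\ y\in A). \tag{12}$$

Below, $\rho$ is a smooth bump function of integral one, supported in a sufficiently small ball about $0$. The function $f=\mu*\rho$ is nonzero, because $\hat\mu$ and $\hat\rho$ are nonzero entire functions.

**Proof of Theorem 1(a) and (c).** Necessity in (a) is Lemma 5(i), with $U\supset A$ and $K=\operatorname{supp}f$. Necessity in (c) holds because an even polynomial produces only polynomials of bounded degree.

For sufficiency, suppose that (12) holds with $\mu\ne0$. By continuity it holds for $y\in\overline A$. Choose a ball $B$ whose closure lies in the interior of $\overline A$. Then $f=\mu*\rho$ satisfies (10) with $U=B$.

Each $f_y$ has a bounded, compactly supported density, and by Lemma 1 some $f_y$ with $y\in B$ is nonzero. Thus Lemma 2 applies. It shows that $F_f(y,\cdot)$ cancels $M$ whenever $y\in B$ and $f_y\ne0$, and this is trivially true when $f_y=0$. Lemma 4(i) gives $g\in\mathcal S$.

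If $A$ is dense, the same argument applies to every $y\in\mathbf R^n$, and Lemma 4(iii) gives $g\in\mathcal E$. $\square$

**Proof of Theorem 2.** Suppose that (12) holds with a measure $\mu\ne0$ on $K$.

If $p$ is finite, let $\Omega$ be a ball centered at $p$ and disjoint from $K$. All functions $\partial_z^jF_\mu(\cdot,z)$ are real analytic on $\Omega$.

If $p=\infty$, choose $R$ with $K\subset\{|x|<R\}$ and let $\Omega=\{|y|>R\}$. With $\eta=y/|y|^2$,

$$|y|^{-z}F_\mu(y,z)=\int\big(1-2x\cdot\eta+|x|^2|\eta|^2\big)^{z/2}d\mu(x).$$

The expression in parentheses is at least $(1-|x||\eta|)^2$. Hence the right side and its $z$-derivatives are real analytic on the whole ball $|\eta|<1/R$. The factor $|y|^{-z}$ does not affect orders of vanishing in $z$.

Since $A$ is determining at $p$, we have in both cases:

$(*)$ If $F_\mu(y,\cdot)$ vanishes at $z_0$ to order at least $m$ for all $y\in A\cap\Omega$, then it does so for all $y\in\Omega$.

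If $\mu_y=0$ for all $y\in A\cap\Omega$, then $(*)$ gives $F_\mu=0$ on $\Omega\times\mathbf C$. Then $\mu_y=0$ for all $y\in\Omega$, contrary to Lemma 1. So some $\mu_y$ with $y\in A\cap\Omega$ is nonzero.

For $y\in\Omega$, the support of $\mu_y$ is a compact subset of $(0,\infty)$. Lemma 2 therefore applies, and $F_\mu(y,\cdot)$ cancels $M$ for all $y\in A\cap\Omega$. By $(*)$ it does so for all $y\in\Omega$.

Take a ball $B$ with $\overline B\subset\Omega$ and put $f=\mu*\rho$. Then $f=0$ on $B$, and

$$F_f(y,z)=\int\rho(v)F_\mu(y-v,z)\,dv$$

cancels $M$ for every $y\in B$. Lemma 4(ii) gives $g\in\mathcal P_n$. This proves the first assertion of (a). The converse follows from Lemma 5(ii) with $\overline D\subset K\setminus\overline A$.

For (b), we continue with the same $\mu$. Since $\mathbf R^n\setminus K$ is connected, analytic continuation shows that $F_\mu(y,\cdot)$ cancels $M$ for every $y\notin K$. By Lemma 4(i), $g$ has the representation (4). Hence $\int g(\lambda|x-y|)\,d\mu(x)=0$ for all $\lambda>0$ and $y\notin K$. By continuity this holds for all $y\in\mathbf R^n$, and Theorem 1(c) gives $g\in\mathcal E$. $\square$

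**Proof of Theorem 1(b).** Sufficiency is Theorem 2(a) with $p=\infty$. Necessity is Lemma 5(ii) with $\overline D$ disjoint from $\overline A$. $\square$

**Remark 1.** Theorem 1 extends to activations of the kind considered in [4]. Let $g$ be Borel, locally bounded and continuous almost everywhere. Interpret universality as uniform approximation of continuous functions on compact sets, and membership in $\mathcal E,\mathcal P_n,\mathcal S$ up to null sets.

Necessity is unchanged, since the annihilating measures can be taken to have densities. For sufficiency, consider the averages

$$\int g(\lambda|x-y|)\psi(y)\,dy,\qquad\int g(\lambda|x-y|)\chi(\lambda)\,d\lambda .$$

In the first, $\psi\in C_c(\operatorname{int}\overline A)$. In the second, $\chi\in C_c(0,\infty)$ and $y\in A\setminus K$. Both are continuous on $K$. By local Riemann integrability, both are uniform limits on $K$ of Riemann sums belonging to $\mathcal N(g,A)$.

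If approximation fails, some $\mu\ne0$ annihilates all these averages. This gives (10) for $\mu*\rho$ in cases (a) and (c). In case (b) it gives (12) for each $y\in A\setminus K$ and almost every $\lambda$. Lemma 2 holds by the same proof with "almost everywhere" in (3) and (4), and the remaining steps are unchanged.

**Remark 2.** For continuous $g$, the scales $\lambda$ may be restricted to any dense subset of $(0,\infty)$. Theorem 1(a) becomes false if they omit an interval around some $\lambda_0$. Indeed, let $g$ be a sufficiently narrow bump at $t=1$ and $A$ a sufficiently small ball about $0$. Then every network vanishes on the sphere $|x|=1/\lambda_0$.

## 4 Approximation to Nonlinear Functionals and Operators with Prescribed Centers

In [2], a functional is approximated by truncating its argument to finitely many coordinates and then using unrestricted centers. On a Hilbert space one can instead use the norm of the space itself. Results of this kind are known for positive definite radial kernels [17] and, as uniqueness theorems for measures, for powers of the norm [18]. The next theorem covers all continuous activations and needs only one ball of centers.

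**Theorem 3.** *Let $X$ be an infinite-dimensional real Hilbert space, and let $A\subset X$ be open and nonempty. Then $\mathcal N(g,A)$ is dense in $C(K)$ for every compact $K\subset X$ if and only if $g\notin\mathcal E$.*

**Proof.** Necessity follows by taking $K$ to be a line segment.

Suppose that a measure $\mu\ne0$ on $K$ satisfies (12). Since $K$ has empty interior, $A$ contains a ball, of radius $2\delta$ say, at positive distance from $K$. By Lemma 1 there is a point $y$ in the concentric ball of radius $\delta$ with $\mu_y\ne0$. By Lemma 2, $M$ is meromorphic and $F_\mu(y',\cdot)$ cancels $M$ for all $y'$ in the larger ball.

Let $(e_j)$ be an orthonormal sequence and let $0\le\tau<\delta^2$. For each $x\in K$,

$$|x-y-\sqrt\tau e_j|^2\longrightarrow|x-y|^2+\tau ,$$

and these quantities stay in a fixed compact subset of $(0,\infty)$. By dominated convergence, the function

$$z\mapsto\int(r^2+\tau)^{z/2}d\mu_y(r)$$

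cancels $M$. Differentiating $k$ times at $\tau=0$, we find that

$$\frac z2\Big(\frac z2-1\Big)\cdots\Big(\frac z2-k+1\Big)F_\mu(y,z-2k) \tag{13}$$

cancels $M$ for every $k\ge0$.

The polynomial factor in (13) has only simple zeros, all in $\{0,2,4,\dots\}$. An active pole $a$ would therefore give $\int r^{a-2k}d\mu_y(r)=0$ for all $k\ge0$. Polynomials in $r^{-2}$ are dense in $C(\operatorname{supp}\mu_y)$, so this contradicts $\mu_y\neq0$. Thus all poles are simple and lie in $\{0,2,4,\dots\}$.

By (13), a pole at $2N$ gives $\int r^{2j}d\mu_y=0$ for $0\le j\le N$. Since $\mu_y\ne0$, there are only finitely many poles. Now (4) gives $g\in\mathcal E$. $\square$

We finish by strengthening the operator theorem [2, Theorem 5].

**Theorem 4.** *Let $g\notin\mathcal E$. Let $K_1$ be a compact metric space, let $V\subset C(K_1)$ and $K_2\subset\mathbf R^n$ be compact, and let $G:V\to C(K_2)$ be continuous. Let $A\subset\mathbf R^n$ be any set for which $\mathcal N(g,A)$ is dense in $C(K_2)$, such as those given by Theorems 1 and 2.*

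*Then for all $\epsilon,\delta>0$ there are points $x_1,\dots,x_m\in K_1$, not necessarily distinct, and parameters $c_i\in\mathbf R$, $\kappa_i,\lambda_i>0$, $\xi_i\in\mathbf R^m$, $\omega_i\in A$, with $|\xi_i|<\delta$, such that*

$$\Big|G(u)(y)-\sum_{i=1}^Nc_i\,g(\kappa_i|u^m-\xi_i|)\,g(\lambda_i|y-\omega_i|)\Big|<\epsilon \tag{14}$$

*for all $u\in V$ and $y\in K_2$, where $u^m=(u(x_1),\dots,u(x_m))$. The requirement $|\xi_i|<\delta$ may be replaced by $\xi_i\in\mathbf Z^m$.*

**Proof.** The function $(u,y)\mapsto G(u)(y)$ is continuous on $V\times K_2$. Point evaluations of $u$ and coordinates of $y$ separate the points of this compact space. By the Stone–Weierstrass theorem, the function is within $\epsilon/2$ of a finite sum $\sum_lp_l(u^m)q_l(y)$, where $p_l,q_l$ are polynomials.

List the first sample point twice. Then $m\ge2$, and the compact set $L=\{u^m:u\in V\}$ lies in a hyperplane of $\mathbf R^m$. Its complement is therefore connected and dense. The ball $\{|\xi|<\delta\}$ is determining at a point outside $L$, and $\mathbf Z^m$ is determining at $\infty$. By Theorem 2(b), each $p_l$ is a uniform limit on $L$ of networks with centers in either of these sets.

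Each $q_l$ is a uniform limit on $K_2$ of elements of $\mathcal N(g,A)$. Substituting sufficiently close approximations and expanding the products gives (14). $\square$

**Remark 3.** If $g\notin\mathcal S$, all centers in both factors of (14) can lie within distance $\delta$ of the origin. If $g\notin\mathcal P_n$, they can all have integer coordinates.

## 5 Conclusion

Restricting the centers of an RBF network excludes only an explicit family of activation functions. Free centers exclude the even polynomials. A lattice, or an unbounded open set that is not dense, excludes exactly the polyharmonic class. A bounded open set, however small, excludes exactly the spline class. In infinite dimensions only the even polynomials are excluded.

The results concern density and give no bounds on the number of neurons or the size of the coefficients. Theorem 1 also does not classify center sets such as algebraic hypersurfaces, for which the injectivity problem of [5], [6] enters.

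## References

[1] J. Park and I. W. Sandberg, "Universal approximation using radial-basis-function networks," *Neural Computation* 3, 246–257 (1991).

[2] T. Chen and H. Chen, "Approximation capability to functions of several variables, nonlinear functionals, and operators by radial basis function neural networks," *IEEE Trans. Neural Networks* 6, 904–910 (1995). The preprint lists the second author as R. Chen.

[3] A. Pinkus, "TDI-subspaces of $C(\mathbf R^d)$ and some density problems from neural networks," *J. Approx. Theory* 85, 269–287 (1996).

[4] Y. Liao, S.-C. Fang and H. L. W. Nuttle, "Relaxed conditions for radial-basis function networks to be universal approximators," *Neural Networks* 16, 1019–1028 (2003).

[5] V. Ya. Lin and A. Pinkus, "Approximation of multivariate functions," in *Advances in Computational Mathematics: New Delhi, India*, World Scientific (1994).

[6] M. L. Agranovsky and E. T. Quinto, "Injectivity sets for the Radon transform over circles and complete systems of radial functions," *J. Funct. Anal.* 139, 383–414 (1996).

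[7] T. Hangelbroek and J. Levesley, "On the density of polyharmonic splines," arXiv:1111.6578.

[8] A. Ismayilova and M. Ismayilov, "On the universal approximation property of radial basis function neural networks," arXiv:2304.02220.

[9] M. Riesz, "Intégrales de Riemann–Liouville et potentiels," *Acta Sci. Math. (Szeged)* 9, 1–42 (1938).

[10] J.-P. Kahane, *Lectures on Mean Periodic Functions*, Tata Institute, Bombay (1959).

[11] A. Feizmohammadi, T. Ghosh, K. Krupchyk and G. Uhlmann, "Fractional anisotropic Calderón problem on closed Riemannian manifolds," arXiv:2112.03480.

[12] A. Feizmohammadi and Y.-H. Lin, "Entanglement principle for the fractional Laplacian with applications to inverse problems," arXiv:2412.13118.

[13] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society (1996).

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer (1983).

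[15] T. Ghosh, M. Salo and G. Uhlmann, "The Calderón problem for the fractional Schrödinger equation," *Anal. PDE* 13, 455–475 (2020).

[16] H. Chen, D. Hauer and T. Weth, "An extension problem for the logarithmic Laplacian," arXiv:2312.15689.

[17] J. Ziegel, D. Ginsbourger and L. Dümbgen, "Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures," arXiv:2206.07588.

[18] E. A. Gorin and A. L. Koldobskii, "On potentials of measures in Banach spaces," *Siberian Math. J.* 28 (1987).

## Appendix

**Construction of the function in (11).** Let $0<w<1$ and let $U$ be a ball. We use the standard variational solution of an exterior value problem for $(-\Delta)^w$.

Choose a ball $U'\supset\overline U$. Let $\mathcal H$ be the closed subspace of the real Sobolev space $H^w(\mathbf R^n)$ consisting of the functions supported in $\overline{U'}$. Put

$$E(u,v)=\int|\xi|^{2w}\,\hat u(\xi)\,\overline{\hat v(\xi)}\,d\xi .$$

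This is a bounded, real, symmetric form on the real space $H^w(\mathbf R^n)$.

For $v\in\mathcal H$ we have $\|\hat v\|_\infty\le|U'|^{1/2}\|v\|_2$. Hence a sufficiently small ball about $\xi=0$, independent of $v$, carries at most half of $\int|\hat v|^2$. It follows that $E(v,v)\ge c\|v\|_{H^w}^2$ on $\mathcal H$, for some $c>0$.

Take a real $\psi\in C_c^\infty$, $\psi\ne0$, supported outside $\overline{U'}$. By the Riesz representation theorem there is $v\in\mathcal H$ with $E(\psi-v,\varphi)=0$ for all $\varphi\in\mathcal H$. The function $T=\psi-v$ has compact support, and it is nonzero because it equals $\psi$ outside $\overline{U'}$.

Let $\rho$ be a real even bump function of integral one, with support so small that $\rho(\cdot-y)\in\mathcal H$ for all $y\in U$. Then $f_0=T*\rho$ is a nonzero real function in $C_c^\infty$, and

$$(-\Delta)^wf_0(y)=(2\pi)^{-n}E\big(T,\rho(\cdot-y)\big)=0\qquad(y\in U).\qquad\square$$
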